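\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\C{\mathbb{C}}
\def\Id{\mathbb{I}}
\def\Tr{\mathrm{Tr}}
\def\Hyp{\mathrm{Hyp}}
\def\Dist{\mathcal{D}}
\def\Adm{\mathcal{F}}
\def\KL{\mathrm{KL}}
\def\Ent{\mathrm{Ent}}
\def\Unif{\mathrm{Unif}}

\begin{document}

\title{The Cost of Delayed Labels in\\ Quantum Measurement Class Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum measurement PAC learning, a learner receives quantum states with classical labels and selects a measurement that predicts the label of a new state. Entangled learning rules can outperform single-copy ones, but the usual model also lets them read the labels before measuring. We ask what remains of their advantage if the labels arrive after the measurement, which may still be entangled across the whole training set. For the class of all two-outcome measurements in dimension $d$, none of it remains: such \emph{label-blind} rules need $\Theta(d^3/\epsilon^2)$ samples, the single-copy rate, while $\Theta(d^2/\epsilon^2)$ suffice when the labels come first. We then find the largest possible cost of the delay. Every scenario learnable from $m$ samples has a label-blind rule using $O(m2^m)$ samples, and this is tight up to a constant factor. Finally, for $M$ anticommuting hypotheses we give a scenario in which entanglement saves a label-blind rule a factor of exactly $\Theta(\max\{1,M\epsilon^2\})$.
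\end{abstract}

\section{Introduction}

In many prediction problems, the label of a sample becomes known well after the sample is collected. For classical data this is harmless, since the sample can be stored. A quantum sample, such as the state of a sensor, may have to be measured long before the event that it is meant to predict.

Das and Magner~\cite{DM} compare entangled and single-copy rules in measurement class learning. For the class of all two-outcome measurements and accuracy of order $1/d$, they report sample complexities $O(d^4)$ and $\Omega(d^5)$. In their learning game, the learner's instruments may depend on all of the labels. Their entangled rule uses this freedom: it performs collective tomography on the samples of one class.

For a rule that measures one sample at a time, the freedom is worth little, since a label can be guessed with probability $1/2$. For a joint measurement on $m$ samples, the guess succeeds with probability $2^{-m}$. This suggests a question that, to our knowledge, has not been studied: \emph{does an entangled learning rule need to know the labels when it measures?} We call a rule \emph{label-blind} if its measurement does not depend on the labels, and we determine the cost of this restriction in three settings.

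\subsection{Prior work}

\paragraph{Work on measurement class learning}
The framework is due to Heidari, Padakandla and Szpankowski~\cite{HPS}. Their empirical risk minimization rule and its denoised version~\cite{MP} are single-copy, and both can be run label-blind. When labels come first, binary search with the threshold search algorithm of~\cite{BO} learns any class of $M$ hypotheses from $O(\log^2 M)$ samples, at fixed accuracy and confidence.

\paragraph{Other models in which the measurement comes first}
Gyurik, Molteni and Dunjko~\cite{GMD} prove a separation against \emph{measure-first} protocols. These compress each example separately to a short string, and they do the same to the test state. The hardness there lies in prediction, since the target concept can be read from a single label. Here prediction is unrestricted, the measurement acts jointly on all samples, and its outcome may be arbitrarily long. In state discrimination with post-measurement information~\cite{BWW}, a basis is announced after the measurement and the encoded string must be found. Our hard instances exchange these roles: the string is announced, and the basis must be found.

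\paragraph{Lower bounds for restricted measurements}
Single-copy state tomography requires $\Omega(d^3/\epsilon^2)$ copies~\cite{CHLLS}, and sharp rates are known for measurements on a bounded number of copies~\cite{CLL,KLMR,NZ}. An $\Omega(\epsilon^{-4})$ barrier for estimating Pauli observables with few-copy measurements appears in~\cite{CGY}. For tomography of a two-outcome detector, \cite{ZRK} proves an $\Omega(d^3/\epsilon^2)$ bound for non-adaptive single-copy probes, and \cite{CO} treats adaptive tomography of general channels, one use at a time. All of these bounds limit the number of systems handled jointly. Our label-blind bounds impose no such limit.

\subsection{Our contributions}

\begin{enumerate}
\item For the class of all two-outcome measurements, we show that a single-copy rule is optimal, up to a constant factor, among all label-blind rules. The proof also extends the two-outcome bound of~\cite{ZRK} to probes entangled across arbitrarily many uses of the detector.
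\item We show that delaying the labels turns $m$ samples into $\Theta(m2^m)$ in the worst case. For $M$ hypotheses, the worst-case label-blind sample complexity is $\Theta(M\log M/\epsilon^2)$.
\item We give a scenario in which label-blind entanglement does help, and we find its advantage at every accuracy.
\end{enumerate}

The proofs are in Sections~\ref{sec:p1}--\ref{sec:p3}. Three auxiliary lemmas are proved in the appendix.

\section{Main results}

\subsection{Preliminaries}

\subsubsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. A \emph{contraction} here is a Hermitian operator $H$ with $\|H\|\le1$, and a \emph{symmetry} is a Hermitian operator $O$ with $O^2=\Id$. Mutual information $I(\cdot\,;\cdot)$ and relative entropy $\KL$ are in nats. We write sums over measurement outcomes, to be read as integrals for continuous outcomes.

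Labels take values in $\{\pm1\}$. A distribution on state--label pairs is described by operators $\omega_+,\omega_-\succeq0$, where $\omega_y$ is the probability of label $y$ times the average state with that label. We identify a contraction $H$ with the two-outcome POVM $\{(\Id\pm H)/2\}$. Its \emph{risk}, or probability of misclassification, is
\begin{equation}\label{eq:risk}
R(H)=\tfrac12-\tfrac12\Tr(H\Delta),\qquad \Delta:=\omega_+-\omega_-.
\end{equation}

\subsubsection{Label-blind PAC learning}
As in~\cite{DM}, a \emph{learning scenario} $(\Hyp,\Adm)$ consists of a class of two-outcome POVMs and a family of admissible distributions.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{The Label-Blind Learning Game for $(\Hyp,\Adm)$}
\begin{enumerate}
\item Nature draws $m$ independent labeled samples from a distribution in $\Adm$ and hands over only the quantum registers.
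\item The learner applies a POVM $\{\Gamma_w\}$ jointly to the $m$ registers and keeps only the outcome $w$.
\item Nature announces the labels $y=(y_1,\dots,y_m)$.
\item The learner outputs $\hat H\in\Hyp$, a possibly randomized function of $(w,y)$.
\end{enumerate}
\end{minipage}}
\end{center}

The pair $(w,y)$ has probability $\Tr(\Gamma_w\bigotimes_i\omega_{y_i})$. A \emph{label-aware} rule may let the POVM depend on $y$, as in~\cite{DM}. A rule is \emph{single-copy} if each effect is a sum of tensor products of positive operators on the individual registers. This includes all LOCC rules.

A rule is $(\epsilon,\delta)$-PAC if, for each distribution in $\Adm$, we have $R(\hat H)\le\inf_{H\in\Hyp}R(H)+\epsilon$ with probability at least $1-\delta$. The \emph{sample complexity} of a type of rule is the least $m$ for which an $(\epsilon,1/3)$-PAC rule of that type exists. Constants in the theorems are absolute.

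\noindent\textbf{Two relaxations of label-blindness:}
A \emph{batched} rule repeats steps 1--3 on fresh batches, choosing each batch size and POVM from all earlier outcomes and labels, and uses at most $m$ samples in total. A rule with \emph{$q$ qubits of storage} uses a single batch, but keeps $q$ qubits in step 2 and measures them after step 3.

\subsection{Main result: No advantage from label-blind entanglement for the class of all measurements}

\begin{theorem}[Learning all two-outcome measurements]\label{thm:all}
Let $d\ge24$ and $0<\epsilon\le1/8$. Let $\Hyp$ consist of all two-outcome POVMs on $\C^d$, with all distributions admissible. The label-blind sample complexity is $\Theta(d^3/\epsilon^2)$, and a single-copy rule attains it. The lower bound also holds for batched rules, and for rules with at most $d^2/1000$ qubits of storage. The label-aware sample complexity is $\Theta(d^2/\epsilon^2)$.
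\end{theorem}

\emph{Remark:} The new part is the lower bound $\Omega(d^3/\epsilon^2)$; the other bounds follow from standard tomography arguments. At fixed $\epsilon$, the storage threshold is sharp up to a logarithm, because $O(d^2\log d)$ qubits hold an entire label-aware training set.

\begin{corollary}[Detector tomography without a reference system]\label{cor:det}
Let $d$ and $\epsilon$ be as above, and let $\{(\Id\pm B)/2\}$ be an unknown POVM on $\C^d$. In each round, a protocol prepares an arbitrary joint state of any number of probes, depending on earlier outcomes, and applies the POVM to every probe. Estimating $B$ to operator norm error $\epsilon$ with probability $2/3$ requires $\Omega(d^3/\epsilon^2)$ probes.
\end{corollary}

With a reference system, $O(d^2/\epsilon^2)$ uses suffice~\cite{MB}. Entanglement among the probes therefore cannot replace the reference.

\subsection{Main result: The largest cost of delayed labels}

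Our second theorem says that, in the worst case, one cannot improve on guessing all of the labels.

\begin{theorem}[Worst-case cost of label-blindness]\label{thm:gap}
\leavevmode
\begin{enumerate}
\item[(i)] If a scenario has an $(\epsilon,\delta)$-PAC label-aware rule using $m$ samples, then for each $\delta'\in(0,1)$ it has an $(\epsilon,\delta+\delta')$-PAC label-blind rule using $m\lceil2^m\ln(1/\delta')\rceil$ samples.
\item[(ii)] For each $m\ge12$, there is a finite-dimensional scenario with a $(0,1/8)$-PAC label-aware rule using $m$ samples, in which every $(1/4,1/3)$-PAC label-blind rule needs $\Omega(m2^m)$ samples. Each of its admissible distributions has a hypothesis of zero risk.
\item[(iii)] For $M\ge64$ and $0<\epsilon\le1/4$, the largest label-blind sample complexity of a scenario with $M$ hypotheses is $\Theta(M\log M/\epsilon^2)$.
\end{enumerate}
\end{theorem}

Part (i) shows that delaying labels never destroys learnability. With $\delta'=1/5$, it matches (ii) up to a constant factor. The rate in (iii) is attained by testing each hypothesis on its own share of the samples.

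\subsection{Main result: An exact advantage for label-blind entanglement}

For a contraction $B$ on $\C^d$, let $\Dist_B$ denote the distribution with
\begin{equation}\label{eq:DB}
\omega_y=\frac{\Id+yB}{2d},\qquad\text{so that}\qquad R(H)=\frac12-\frac{\Tr(HB)}{2d}.
\end{equation}

\begin{theorem}[Anticommuting hypotheses]\label{thm:anti}
Let $M\ge8$ and $0<\epsilon\le1/4$. Let $\Hyp=\{O_1,\dots,O_M\}$ consist of pairwise anticommuting symmetries on $\C^d$, and let $\Adm=\{\Dist_{4\epsilon O_x}:x\in[M]\}$. The sample complexities are as follows.
\begin{center}
\begin{tabular}{ll}
Label-aware: & $\Theta(\epsilon^{-2}\log M)$,\\
Label-blind: & $\Theta(\min\{M,\epsilon^{-2}\}\,\epsilon^{-2}\log M)$,\\
Label-blind and single-copy: & $\Theta(M\epsilon^{-2}\log M)$.
\end{tabular}
\end{center}
\end{theorem}

\section{Conclusions and discussion}

The advantage of an entangled learning rule depends on when the labels arrive. For the class of all measurements, a learner that cannot store its data until then gains nothing, in the worst case, from joint measurements. For other classes the delay can cost exponentially many samples. For anticommuting hypotheses, label-blind entanglement gives an exponential saving at constant accuracy and none once $\epsilon\le M^{-1/2}$.

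Two questions remain open. First, the lower bound of Theorem~\ref{thm:all} uses noisy labels. When some hypothesis has zero risk, we obtain only $\Omega(d^{5/2}/\sqrt{\log d})$ at constant accuracy (Section~\ref{sec:together}). This exceeds the label-aware rate $O(d^2)$ but does not match $O(d^3)$. Second, our proof of Theorem~\ref{thm:gap}(ii) gives no useful bound on the dimension. We do not know whether an exponential gap occurs on $\mathrm{poly}(m)$ qubits.

\section{Proof of Theorem~\ref{thm:all}}\label{sec:p1}

We first show that a label-blind measurement amounts to preparing a probe state for an unknown detector. We then bound the Fisher information of an arbitrary entangled probe and convert this to a bound on mutual information.

\subsection{Preliminaries}

All of our lower bounds use distributions of the form (\ref{eq:DB}), for which an unlabeled sample is maximally mixed. The instances of~\cite{DM} would not serve, because there the unlabeled mixture determines the optimal hypothesis.

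\paragraph{Measurements as probe states}
For a state $\Psi$ on $(\C^d)^{\otimes m}$, define
\[
p_{\Psi,B}(y):=\Tr\Big(\Psi\bigotimes_{i=1}^m\frac{\Id+y_iB}{2}\Big).
\]
Under $\Dist_B$, a label-blind rule observes $(w,y)$ with probability
\begin{equation}\label{eq:probe}
\frac{\Tr\,\Gamma_w}{d^m}\;p_{\Psi_w,B}(y),\qquad \Psi_w:=\frac{\Gamma_w}{\Tr\,\Gamma_w}.
\end{equation}
Thus the law of $w$ does not depend on $B$. Given $w$, the labels are distributed as the outcomes of $\{(\Id\pm B)/2\}$ applied to each register of $\Psi_w$.

\paragraph{Auxiliary facts}
We use Fano's inequality in the following form. Suppose that an event has probability at least $2/3$ under the joint law of $(X,T)$, and at most $\alpha$ under the product of the marginals. Data processing for $\KL$ gives
\begin{equation}\label{eq:fano}
I(X;T)\ge\tfrac23\ln(1/\alpha)-\ln2.
\end{equation}
A random sign with mean $t$ has relative entropy at most $t^2$ from a uniform sign, since $t^2$ is the $\chi^2$-divergence.

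Haar measure on the unitary group $\mathbb U(d)$, with the Hilbert--Schmidt metric, satisfies the logarithmic Sobolev inequality~\cite[Thm.~5.16]{Meckes}
\begin{equation}\label{eq:lsi}
\Ent(f^2)\le\frac{12}{d}\,\E|\nabla f|^2,\qquad \Ent(g):=\E[g\ln g]-\E[g]\ln\E[g].
\end{equation}
For even $d$, fix a traceless symmetry $Z$ and put $O_U:=UZU^\dagger$, with $U$ Haar-random.

\begin{lemma}[A fixed hypothesis rarely fits]\label{lem:ball}
For every contraction $H$, we have $\Pr[\Tr(HO_U)\ge d/2]\le e^{-d^2/192}$.
\end{lemma}

\subsection{Sample complexity upper bounds}

If $\hat H$ maximizes $\Tr(H\hat\Delta)$ over contractions, then (\ref{eq:risk}) shows that its excess risk is at most $\|\hat\Delta-\Delta\|_1$. So it suffices to estimate $\Delta$ in trace norm.

A label-aware rule can do this with $O(d^2/\epsilon^2)$ samples, by tomography~\cite{OW} of the state $\omega_+\oplus\omega_-$ on $\C^{2d}$.

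For a label-blind rule we use the linear estimator of~\cite{GKKT}. Measure each register with the uniform POVM $d\,|u\rangle\langle u|\,\mathrm du$, obtaining unit vectors $u_i$. When the labels arrive, set
\[
\hat\Delta:=\frac1m\sum_{i=1}^m y_i\big((d+1)|u_i\rangle\langle u_i|-\Id\big).
\]
The summands are independent, with mean $\Delta$ and squared Hilbert--Schmidt norm $d^2+d-1$. Hence $\E\|\hat\Delta-\Delta\|_1^2\le d\,\E\|\hat\Delta-\Delta\|_2^2\le2d^3/m$. By Markov's inequality, $m\ge6d^3/\epsilon^2$ suffices.

\subsection{Lower bound for label-blind rules}

Let $\nabla_B$ denote the gradient on the space of Hermitian matrices with the Hilbert--Schmidt inner product. The key lemma gives a bound that does not depend on $d$.

\begin{lemma}[Fisher information of an entangled probe]\label{lem:fisher}
For every state $\Psi$ on $(\C^d)^{\otimes m}$ and every Hermitian $B$ with $\|B\|\le\gamma<1$,
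\[
\sum_y\frac{\|\nabla_B\,p_{\Psi,B}(y)\|_2^2}{p_{\Psi,B}(y)}\le\frac{m}{1-\gamma^2}.
\]
\end{lemma}

The proof builds a classical model with the same probabilities and first derivatives, in the spirit of the classical simulation method of metrology~\cite{DKG}. That method simulates the channel itself, so its bounds also apply with a reference system and cannot give Corollary~\ref{cor:det}. Our model depends on the probe.

\begin{proof}
Write $B=\sum_{a=1}^db_a|a\rangle\langle a|$ in an orthonormal eigenbasis, and put $K(s|a):=(1+sb_a)/2$ for $s=\pm1$. Then $(\Id+sB)/2=\sum_aK(s|a)|a\rangle\langle a|$. For $z\in[d]^m$, let $\mu(z):=\langle z|\Psi|z\rangle$. Give $(z,y)$ the joint law $\mu(z)\prod_jK(y_j|z_j)$. Its $y$-marginal is $p:=p_{\Psi,B}$.

Let $z_{-i}$ be $z$ without its $i$th entry, and let $\mu(z_{-i}):=\sum_{z_i}\mu(z)$. Let $\psi_i(z)$ be the state of register $i$ given that the other registers yield $z_{-i}$; that is,
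\[
\mu(z_{-i})\,\psi_i(z)=\langle z_{-i}|\Psi|z_{-i}\rangle.
\]
This state does not depend on $z_i$. Differentiating one tensor factor at a time gives
\[
\nabla_B\,p(y)=\sum_{i=1}^m\frac{y_i}{2}\sum_{z_{-i}}\mu(z_{-i})\,\psi_i(z)\prod_{j\ne i}K(y_j|z_j).
\]
Expand $\mu(z_{-i})$ as a sum over $z_i$, and write $y_i/2=K(y_i|z_i)\,\xi_i$ with $\xi_i:=y_i/(1+y_ib_{z_i})$. We obtain
\[
\nabla_B\,p(y)=\sum_z\mu(z)\prod_{j=1}^mK(y_j|z_j)\sum_{i=1}^m\xi_i\psi_i(z)
=p(y)\,\E\Big[\sum_i\xi_i\psi_i(z)\,\Big|\,y\Big].
\]
Given $z$, the matrices $\psi_i(z)$ are fixed, and the $\xi_i$ are independent with mean zero and variance $1/(1-b_{z_i}^2)$. By Jensen's inequality,
\[
\sum_y\frac{\|\nabla_B\,p(y)\|_2^2}{p(y)}
\le\E\Big\|\sum_i\xi_i\psi_i(z)\Big\|_2^2
=\sum_i\E\,\frac{\|\psi_i(z)\|_2^2}{1-b_{z_i}^2}\le\frac m{1-\gamma^2}.\qedhere
\]
\end{proof}

We pass to mutual information by a logarithmic Sobolev inequality, following~\cite{ALPC} and its uses in tomography~\cite{KLMR,CO}.

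\begin{proposition}\label{prop:info}
Let $d$ be even and $0<\gamma<1$. Let $T$ be the transcript of outcomes and labels of a batched rule that uses at most $m$ samples from $\Dist_{\gamma O_U}$. Then
\[
I(U;T)\le\frac{12\gamma^2m}{(1-\gamma^2)\,d}.
\]
\end{proposition}

\begin{proof}
Let $P_t$ be the probability of the transcript $t$ under $\Dist_B$. By (\ref{eq:probe}), it is a factor independent of $B$ times one factor $p_{\Psi,B}(y)$ per batch, where $\Psi$ is determined by the earlier transcript and that batch's outcome $w$. Since $\sum_yp_{\Psi,B}(y)=1$ for all $B$, the terms $\nabla_B\ln p_{\Psi,B}(y)$ are martingale differences. Their second moments add, so Lemma~\ref{lem:fisher} gives
\[
\sum_t\frac{\|\nabla_BP_t\|_2^2}{P_t}\le\frac m{1-\gamma^2}\qquad\text{at }B=\gamma O_U.
\]
Here we omit transcripts that are impossible for every $B$. The remaining $P_t$ are positive because $\gamma<1$.

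The map $U\mapsto\gamma O_U$ is $2\gamma$-Lipschitz, so $|\nabla_U\sqrt{P_t}|^2\le\gamma^2\|\nabla_BP_t\|_2^2/P_t$. Finally, $I(U;T)=\sum_t\Ent(P_t)$. Applying (\ref{eq:lsi}) to each $\sqrt{P_t}$ proves the claim.
\end{proof}

\subsection{Putting everything together}\label{sec:together}

First let $d$ be even, and set $\gamma:=4\epsilon\le1/2$. Under $\Dist_{\gamma O_U}$, a hypothesis of excess risk at most $\epsilon$ satisfies $\Tr(\hat HO_U)\ge d/2$. For any $(\epsilon,1/3)$-PAC rule, Lemma~\ref{lem:ball} and (\ref{eq:fano}) give
\begin{equation}\label{eq:need}
I(U;\hat H)\ge\frac{d^2}{288}-\ln2\ge\frac{d^2}{576}.
\end{equation}
For a batched rule, Proposition~\ref{prop:info} bounds the left side by $256\epsilon^2m/d$. Thus $m=\Omega(d^3/\epsilon^2)$.

For a rule with $q$ qubits of storage, $(w,y)$ still has the law (\ref{eq:probe}). Given $(w,y)$, the output comes from measuring $q$ qubits, so Holevo's bound gives $I(U;\hat H\mid w,y)\le q\ln2$. Hence
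\[
\frac{256\epsilon^2m}{d}+q\ln2\ge\frac{d^2}{576},
\]
which gives the same conclusion when $q\le d^2/1000$. For odd $d$, we use a subspace of dimension $d-1$; the conclusion holds because $(d-1)^2/576-(d^2\ln2)/1000\ge d^2/2000$.

For a label-aware rule, one labeled sample has quantum relative entropy at most $\gamma^2$ from a sample of $\Dist_0$. Holevo's bound gives $I(U;\hat H)\le m\gamma^2$, and (\ref{eq:need}) yields $m=\Omega(d^2/\epsilon^2)$. This proves Theorem~\ref{thm:all}.

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Again we may assume that $d$ is even. The transcript has the product form used in Proposition~\ref{prop:info}, so that bound applies with $B=4\epsilon O_U$. We may take the estimate $\hat B$ to be Hermitian. Put $\hat H:=\hat B/(5\epsilon)$ if this is a contraction, and $\hat H:=0$ otherwise. If $\|\hat B-B\|\le\epsilon$, then the first case occurs and $\Tr(\hat HO_U)\ge3d/5$. So (\ref{eq:need}) holds, and $m=\Omega(d^3/\epsilon^2)$.
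\end{proof}

\emph{Remark (noiseless labels):} Under $\Dist_{O_U}$, the hypothesis $O_U$ has zero risk, and (\ref{eq:need}) holds for $\epsilon=1/4$. Given a label-blind rule, obtain $y'$ by flipping each label independently with probability $\eta:=(d\ln d)^{-1/2}$. Then $(w,y')$ has the law corresponding to $\gamma=1-2\eta$. The flips have entropy $O(m\eta\log(1/\eta))$, and together with $y'$ they determine $y$. Therefore
\[
I(U;w,y)\le\frac{6m}{\eta d}+O\big(m\eta\log(1/\eta)\big)=O\Big(m\sqrt{\frac{\log d}{d}}\Big),
\]
so $m=\Omega(d^{5/2}/\sqrt{\log d})$.

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:p2}

\subsection{Preliminaries}

Suppose that one symmetry is measured on each of $m$ registers, with outcomes $z_1,\dots,z_m\in\{\pm1\}$. Measuring $\{(\Id\pm\gamma O)/2\}$ in place of a symmetry $O$ amounts to multiplying its outcome by an independent sign of mean $\gamma$. Let $y_1,\dots,y_m$ be these noisy outcomes. Since $\E[y_i\mid y_{<i}]=\gamma\,\E[z_i\mid y_{<i}]$, the chain rule and Jensen's inequality give
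\begin{equation}\label{eq:chain}
\KL(y\,\|\,\Unif)\le\gamma^2\sum_{i=1}^m\E\big[\E[z_i\mid y_{<i}]^2\big]
\le\gamma^2\sum_{i=1}^m\E\big[\E[z_i\mid z_{<i}]^2\big].
\end{equation}
If the law of $y$ depends on a random index $X$, then $I(X;y)$ is at most the average over $X$ of the left side.

The next lemma supplies symmetries whose outcomes, on average over $x$, cannot be predicted from a system of a given dimension.

\begin{lemma}[Unpredictable symmetries]\label{lem:free}
For all integers $M\ge2$ and $D\ge1$, there exist $n$ and traceless symmetries $O_1,\dots,O_M$ on $\C^n$ such that $|\Tr(O_xO_{x'})|\le n/M$ for $x\ne x'$, and
\begin{equation}\label{eq:free}
\sum_{x=1}^M\big(2F_x\otimes O_x-F_x^2\otimes\Id\big)\preceq5\,\Id
\end{equation}
for all contractions $F_1,\dots,F_M$ on $\C^D$.
\end{lemma}

\subsection{Sample complexity upper bounds}

For (i), divide the samples into $N:=\lceil2^m\ln(1/\delta')\rceil$ blocks of size $m$. For each block, guess a uniform label string and apply the POVM that the label-aware rule prescribes for it. When the labels arrive, use the first block whose guess was correct.

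A guess is correct with probability $2^{-m}$ whatever the labels are. Conditioned on a correct guess, the labels and outcome of a block therefore have exactly their law under the label-aware rule. The blocks are independent, and all guesses fail with probability $(1-2^{-m})^N\le\delta'$. This proves (i).

For the upper bound in (iii), measure each hypothesis on its own $O(\epsilon^{-2}\log M)$ samples and output the one with the fewest errors. Hoeffding's inequality and a union bound give the guarantee.

\subsection{Lower bound for label-blind rules}

Lemma~\ref{lem:free} does not rule out predicting one register from the others when they are as large as it is. We therefore give each sample a random classical tag that sets its effective dimension. When the tags are distinct, the samples can be ordered so that the lemma applies to each one against all of its predecessors.

Fix $M\ge64$ and $0<\gamma\le1$. Put $m_*:=M\ln M/\gamma^2$ and $J:=\lceil m_*^2\ln M\rceil$. For $j=1,\dots,J$ in turn, apply Lemma~\ref{lem:free} with $D=n_1\cdots n_{j-1}$ to obtain a dimension $n_j$ and symmetries $O_{1,j},\dots,O_{M,j}$. On
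\[
\C^d:=\C^J\otimes\C^{n_1}\otimes\dots\otimes\C^{n_J},
\qquad\text{define}\qquad
O_x:=\sum_{j=1}^J|j\rangle\langle j|\otimes O_{x,j},
\]
where $O_{x,j}$ acts on the factor $\C^{n_j}$. The $O_x$ are traceless symmetries, and $|\Tr(O_xO_{x'})|\le d/M$ for $x\ne x'$. Let $\mathcal S(M,\gamma)$ be the scenario with hypotheses $O_x$ and admissible distributions $\Dist_{\gamma O_x}$, for $x\in[M]$.

\begin{proposition}\label{prop:tags}
Every $(\gamma/4,1/3)$-PAC label-blind rule for $\mathcal S(M,\gamma)$ uses at least $M\ln M/(15\gamma^2)$ samples.
\end{proposition}

\begin{proof}
We may assume that the rule uses $m\le m_*$ samples. Let $X$ be uniform on $[M]$, and draw the data from $\Dist_{\gamma O_X}$. Every hypothesis other than $O_X$ has excess risk at least $\gamma(1-1/M)/2>\gamma/4$. So the rule identifies $X$ with probability at least $2/3$, and
\begin{equation}\label{eq:fanoM}
I(X;w,y)\ge\tfrac23\ln M-\ln2.
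\end{equation}

The states are block diagonal in the factor $\C^J$. We may thus regard the samples as carrying uniform tags $t=(t_1,\dots,t_m)\in[J]^m$, independent of $X$. Then $I(X;w,y)\le I(X;w,y\mid t)$. Tag strings with a repetition have total probability at most $m^2/(2J)$, so they contribute at most $m^2\ln M/(2J)\le1/2$ to the right side.

Fix distinct tags, and reorder the samples so that $t_1<\dots<t_m$. The operators $\langle t|\Gamma_w|t\rangle$ form a POVM on the remaining factors. As in (\ref{eq:probe}), $w$ is independent of $X$ and determines a probe state. In sample $i$, trace out every factor except $\C^{n_{t_i}}$. This leaves a state $\Phi$, depending only on $(t,w)$. Given $X=x$, the labels are the noisy outcomes of measuring $O_{x,t_1},\dots,O_{x,t_m}$ on $\Phi$. Write $\E_x$ for expectation in this experiment.

Fix $i$, and let $f_x(z_{<i}):=\E_x[z_i\mid z_{<i}]$, with value zero on strings of probability zero. Define the contraction
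\[
F_x:=\sum_{z_{<i}}f_x(z_{<i})\bigotimes_{l<i}\frac{\Id+z_lO_{x,t_l}}2.
\]
It acts on a space whose dimension divides $n_1\cdots n_{t_i-1}$. After tensoring with an identity, (\ref{eq:free}) applies to the $F_x$ and the symmetries $O_{x,t_i}$. The expectation of $2F_x\otimes O_{x,t_i}-F_x^2\otimes\Id$ in the state $\Phi$ is
\[
2\,\E_x[f_xz_i]-\E_x[f_x^2]=\E_x[f_x^2].
\]
Hence $\sum_x\E_x[f_x^2]\le5$. By (\ref{eq:chain}), the mutual information between $X$ and $y$ for these values of $(t,w)$ is at most $5\gamma^2m/M$. Together with (\ref{eq:fanoM}), this gives
\[
\frac{5\gamma^2m}{M}\ge\tfrac23\ln M-\ln2-\tfrac12\ge\tfrac13\ln M,
\]
where the last step uses $M\ge64$.
\end{proof}

\subsection{Putting everything together}

Taking $\gamma=4\epsilon$ in Proposition~\ref{prop:tags} completes (iii).

For (ii), take $\mathcal S(M,1)$ with $M:=2^{m-6}\ge64$. The hypothesis $O_x$ has zero risk under $\Dist_{O_x}$, and Proposition~\ref{prop:tags} gives the label-blind lower bound $M\ln M/15=\Omega(m2^m)$.

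It remains to give the label-aware rule. Conditioned on the labels, the state of $m$ samples is $\Pi_x/r$, where $\Pi_x:=\bigotimes_i(\Id+y_iO_x)/2$ is a projector of rank $r=(d/2)^m$. For $x'\ne x$,
\[
\frac{\Tr(\Pi_x\Pi_{x'})}{r}=\Big(\frac{1+\Tr(O_xO_{x'})/d}{2}\Big)^m\le2^{-m}e^{m/M}\le2^{1-m}.
\]
Use the square-root measurement, with effects $\Sigma^{-1/2}\Pi_x\Sigma^{-1/2}$ on the support of $\Sigma:=\sum_x\Pi_x$. The Hayashi--Nagaoka inequality~\cite{HN} states that, for $0\preceq A\preceq\Id$ and $A'\succeq0$,
\[
\Id-(A+A')^{-1/2}A(A+A')^{-1/2}\preceq2(\Id-A)+4A'.
\]
With $A=\Pi_x$ and $A'=\Sigma-\Pi_x$, it bounds the error probability for each $x$ by $4M\cdot2^{1-m}=1/8$. This proves (ii).

\section{Proof of Theorem~\ref{thm:anti}}\label{sec:p3}

\subsection{Preliminaries}

Put $\gamma:=4\epsilon$. Anticommutation gives $\Tr\,O_x=0$ and $\Tr(O_xO_{x'})=0$ for $x\ne x'$. A wrong hypothesis therefore has excess risk $2\epsilon$, so a PAC rule must identify the index $X$. For uniform $X$ and $M\ge8$, (\ref{eq:fano}) gives
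\begin{equation}\label{eq:fano3}
I(X;\hat H)\ge\tfrac13\ln M.
\end{equation}
For real $c_x$, we have $(\sum_xc_xO_x)^2=(\sum_xc_x^2)\Id$. This gives the standard uncertainty relation (see~\cite{WW})
\begin{equation}\label{eq:anti}
\sum_x\Tr(\psi O_x)^2\le1\qquad\text{for every state }\psi.
\end{equation}
We also need a known comparison between bit flips and erasures (cf.~\cite{PW}).

\begin{lemma}[Erasures dominate flips]\label{lem:erase}
Let $f$ be a bounded real random variable, and let $z_1,\dots,z_k$ be random signs. Let $y_j$ be $z_j$ times an independent sign of mean $\gamma$. Let $S$ be an independent random subset of $[k]$ that contains each index independently with probability $p\ge\gamma^2$. Then
\[
\E\big[\E[f\mid y]^2\big]\le\E\big[\E[f\mid S,z_S]^2\big].
\]
\end{lemma}

\subsection{Sample complexity upper bounds}

Testing each hypothesis on its own samples is label-blind and single-copy, and it uses $O(M\epsilon^{-2}\log M)$ samples.

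A second label-blind rule adapts Bell sampling~\cite{HKP}. The observables $O_x\otimes O_x$ commute, so all of them can be measured on a pair of samples, with outcomes $s_x\in\{\pm1\}$. If the labels of the pair turn out to be $y$ and $y'$, then
\[
\E[yy's_x]=\Tr(\Delta O_x)^2=\gamma^2\,\mathbf 1[x=X].
\]
By Hoeffding's inequality, the largest empirical mean over $O(\gamma^{-4}\log M)$ pairs identifies $X$ with probability at least $2/3$. The better of these two rules attains the stated label-blind rate.

For the label-aware rate, note that two anticommuting symmetries are unitarily equivalent to two distinct Pauli matrices tensored with an identity. By the qubit fidelity formula, the labeled states for distinct indices have squared fidelity $1-\gamma^2/2$. By~\cite{HW}, one of $M$ states with pairwise squared fidelity at most $F$ can be identified with probability $2/3$ from $O(1+\log M/\log(1/F))$ copies. So $O(\epsilon^{-2}\log M)$ samples suffice.

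\subsection{Lower bounds}

For a label-aware rule, $I(X;\hat H)\le m\gamma^2$ as in Section~\ref{sec:together}, and (\ref{eq:fano3}) applies.

For a single-copy label-blind rule, refine the POVM so that each probe in (\ref{eq:probe}) is a product state $\bigotimes_i\psi_i$. When $X=x$, we then have $\E[z_i\mid z_{<i}]=\Tr(\psi_iO_x)$. By (\ref{eq:chain}) and (\ref{eq:anti}), $I(X;w,y)\le m\gamma^2/M$, and (\ref{eq:fano3}) applies again.

For a general label-blind rule, put $L:=\min\{M,\lfloor\gamma^{-2}\rfloor\}$. Fix a probe $\Psi$ and an index $i$. Write $\E_x$ for expectation when $O_x$ is measured on every register of $\Psi$. Let $S$ contain each $j<i$ independently with probability $1/L\ge\gamma^2$. By Lemma~\ref{lem:erase},
\[
\E_x\big[\E_x[z_i\mid y_{<i}]^2\big]\le a_x:=\E_x\big[\E_x[z_i\mid S,z_S]^2\big].
\]

We bound the $a_x$ by a monogamy argument, similar to that of~\cite{TDS}: we run $L$ predictors at once on disjoint sets of registers. Fix distinct $x_1,\dots,x_L$. Give each register $j<i$ an independent uniform color in $[L]$, and measure $O_{x_l}$ on the set $S_l$ of registers of color $l$. Let $\psi$ be the state of register $i$ given all colors and outcomes.

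Each $S_l$ has the law of $S$. Averaging $\psi$ over the outcomes outside $S_l$ gives the state of register $i$ conditioned only on the outcomes in $S_l$. Jensen's inequality therefore gives $a_{x_l}\le\E[\Tr(\psi O_{x_l})^2]$, and (\ref{eq:anti}) yields $\sum_{l=1}^La_{x_l}\le1$. Averaging over the choice of $x_1,\dots,x_L$ gives $\frac1M\sum_xa_x\le1/L$.

By (\ref{eq:probe}) and the first inequality of (\ref{eq:chain}), $I(X;w,y)\le m\gamma^2/L$. Now (\ref{eq:fano3}) gives
\[
m\ge\frac{L\ln M}{3\gamma^2}=\Omega\big(\min\{M,\epsilon^{-2}\}\,\epsilon^{-2}\log M\big),
\]
which completes the proof.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ball}}

By Herbst's argument, (\ref{eq:lsi}) implies $\Pr[g\ge\E g+s]\le\exp(-ds^2/(12\ell^2))$ for every $\ell$-Lipschitz function $g$. Take $g(U):=\Tr(HO_U)/d$. Its mean is zero because $\Tr\,Z=0$. It is $(2/\sqrt d)$-Lipschitz because $\|H\|_2\le\sqrt d$ and $\|O_U-O_V\|_2\le2\|U-V\|_2$. Setting $s=1/2$ gives the claim.

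\subsection{Proof of Lemma~\ref{lem:free}}

We first prove the inequality for free symmetries, where it is a variant of the norm bounds in~\cite{Lehner}. Let $G$ be the free product of $M$ groups of order two, with generators $s_1,\dots,s_M$. Let $\lambda_x$ be left translation by $s_x$ on $\ell^2(G)$, and let $P_x$ project onto the reduced words that begin with $s_x$. Then $\sum_xP_x\preceq\Id$. The operator $\lambda_x$ exchanges the range of $P_x$ with its orthogonal complement, so $\lambda_xP_x+P_x\lambda_x=\lambda_x$. Hence
\[
0\preceq(F_x\otimes\lambda_x-2\,\Id\otimes P_x)^2=F_x^2\otimes\Id-2F_x\otimes\lambda_x+4\,\Id\otimes P_x.
\]
Summing over $x$ proves (\ref{eq:free}) for the $\lambda_x$, with $4$ in place of $5$.

For even $n$, let $O_x^{(n)}:=U_xZ_nU_x^\dagger$, where $Z_n$ is a traceless symmetry on $\C^n$ and the $U_x$ are independent Haar unitaries. By the theorem of Collins and Male~\cite{CM}, this family almost surely converges strongly to $(\lambda_x)_x$. That is, the normalized trace and the operator norm of every noncommutative polynomial converge to their values in the reduced $C^*$-algebra of $G$. In particular, $\Tr(O_x^{(n)}O_{x'}^{(n)})/n\to0$ for $x\ne x'$. Fix a realization for which strong convergence holds.

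Strong convergence embeds that $C^*$-algebra into the algebra of bounded matrix sequences modulo null sequences. The embedding stays injective, hence isometric, after tensoring with the $D\times D$ matrices. So for polynomials with $D\times D$ coefficients, the limit superior of the norms equals the norm at $(\lambda_x)_x$.

Let $W_n(F)$ denote the left side of (\ref{eq:free}) for the $O_x^{(n)}$. The operator $W_n(F)+3M\Id$ is positive, as is its free counterpart. Applying the previous paragraph to it gives $\limsup_n\lambda_{\max}(W_n(F))\le4$ for each fixed tuple $F$ of contractions.

Finally, $F\mapsto\lambda_{\max}(W_n(F))$ is $4M$-Lipschitz in the metric $\max_x\|F_x-F'_x\|$, for every $n$. The tuples of contractions form a compact set, so they have a finite $1/(8M)$-net. For all large $n$, the function is at most $9/2$ on this net, and hence at most $5$ everywhere. For large $n$ the trace condition also holds, which proves the lemma.

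\end{document}
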